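\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\title{Stochastic dominance under dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pomatto, Strack and Tamuz proved that a suitable independent noise turns a larger mean into first-order stochastic dominance. We study the same problem when finitely many noises are added and each one is tied to the current position by a fixed copula $C$. For bounded risks, and under smoothness, tail and weak positive dependence conditions on $C$, we obtain an explicit index: dominance can be produced if it is positive and cannot if it is negative. For Gumbel and positively correlated Gaussian copulas, the means, the minima and the maxima must all be ordered. Student copulas require the means and either one of the two extremes. If $C$ has a continuous density on the closed unit square, a larger mean suffices for all integrable risks, with a logarithmic number of noises. If this density is smooth and the risks have exponential moments, the likelihood ratio order can be reached.
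\end{abstract}

\section{Introduction}

Suppose that we have to choose between two risks $X$ and $Y$, and that the environment will then add a noise $Z$ to the chosen one. Even if $X$ and $Y$ are not comparable in the stochastic order, $X+Z$ and $Y+Z$ may be. In that case all agents with increasing utilities agree on the choice, whatever their attitudes to risk. We want to know which pairs can be ordered in this way when the noise depends on the position to which it is added.

The independent case is well understood. Pomatto, Strack and Tamuz \cite{PST20} proved that $E(X)<E(Y)$ is enough; see also \cite{MPST24b,T18}. Bounded independent noises were treated in \cite{MPST24}, where cumulant generating functions replace the mean. For dependent noise, Guan et al.\ \cite{GHW24} compared $X$ with $X+Z$ in convex-type orders. Navarro and Zapata \cite{NZ25} fixed the copula of $(X,Z)$, let the marginals vary, and found weak dependence properties that yield such comparisons. They asked for results in stronger orders, such as the hazard rate and likelihood ratio orders. Sums with a prescribed copula are also studied in \cite{CMR11,NS22}.

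Here we solve the problem of \cite{PST20} in the fixed-copula setting of \cite{NZ25}, for a class of smooth copulas and up to a boundary case. The answer is governed by the limit laws of the rank of the position when the noise is extreme (Theorem \ref{main}), and it has little to do with the overall strength of the dependence. Any positive Gaussian correlation makes the conclusion of \cite{PST20} false, whereas every Frank copula preserves it if several noises are allowed. Theorem \ref{cont} contains the result of \cite{PST20} and, for smooth densities and risks with exponential moments, strengthens it to the likelihood ratio order.

Section 2 contains the notation and some basic facts. The main results are proved in Section 3 and applied to common copula families in Section 4. Section 5 collects conclusions and open questions.

\section{Preliminary results}

`Increasing' is used in the weak sense, and quantile functions are left-continuous. Let $X$ and $Y$ have quantile functions $f$ and $f+k$. We use the following orders (see \cite{SS07}).
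\begin{itemize}
\item Stochastic order: $X\le_{ST}Y$ if $k\ge0$.
\item Increasing convex and concave orders, for integrable risks: $X\le_{ICX}Y$ if $\int_p^1k\ge0$ for all $p$, and $X\le_{ICV}Y$ if $\int_0^pk\ge0$ for all $p$.
\item Likelihood ratio order: $X\le_{LR}Y$ if the density of $Y$ divided by that of $X$ is increasing. This order implies the hazard rate order, which implies the ST order.
\end{itemize}

Throughout, $(U,V)$ is distributed according to a copula $C$ with density $c$. If $Z$ has quantile function $g$, then $X\oplus Z$ denotes a risk distributed as $f(U)+g(V)$. This is the $C$-convolution of \cite{CMR11}. Repeated sums are bracketed from the left, so each new noise has copula $C$ with the position reached so far.

\begin{definition}
We write $X\preceq^C_{ST}Y$ if there are finitely many real random variables (noises) $Z_1,\dots,Z_n$ such that
\[
X\oplus Z_1\oplus\dots\oplus Z_n\le_{ST}Y\oplus Z_1\oplus\dots\oplus Z_n .
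\]
The same notation is used for the other orders, with integrable noises for ICX and ICV.
\end{definition}

Both sides use the same noise distributions in the same order. Integrable noises can be centered without affecting the comparison. The known result for independence is the following.

\begin{proposition}[Theorem 1 in \cite{PST20}]\label{PST}
If $X$ and $Y$ are integrable and $E(X)<E(Y)$, then $X+Z\le_{ST}Y+Z$ for some $Z$ independent of $X$ and $Y$.
\end{proposition}

A \emph{pair} $(f,f+k)$ consists of two quantile functions with an integrable \emph{gap} $k$. Adding the noise $Z=g(V)$ gives the sums $S=f(U)+Z$ and $S_*=S+k(U)$. We denote their quantile functions by $f^g$ and $f^g+k^g$. For $d\in\mathbb R$, let $\sigma_d(x)=\Pr(S\le x)-\Pr(S_*\le x+d)$. If $G_u$ is the distribution function of $(Z|U=u)$, then
\begin{equation}\label{sig}
\sigma_d(x)=\int_0^1\big[G_u(x-f(u))-G_u(x-f(u)-k(u)+d)\big]\,du .
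\end{equation}
The integrand lies in $[-1,1]$ and is nonnegative where $k(u)\ge d$. If $(U,Z)$ has a density $w$, then
\begin{equation}\label{sigw}
\sigma_d(x)=\int_0^1\!\!\int_0^1(k(u)-d)\,w\big(u,\,x-f(u)-\tau(k(u)-d)\big)\,d\tau\,du .
\end{equation}

\begin{lemma}\label{basic}
The following properties hold.
\begin{itemize}
\item[(i)] $\inf k\le k^g\le\sup k$, $\int k^g=\int k$ and $\int|k^g-d|=\int_{\mathbb R}|\sigma_d|$.
\item[(ii)] If $\sigma_d\ge0$ on a left neighborhood of $f^g(v)$, then $k^g(v)\ge d$. If $g$ is strictly increasing, then $k^g(v)>d$ if and only if $\sigma_d(f^g(v))>0$.
\item[(iii)] Let $|g|\le R$ and $|k|\le B$. If $k(u)\ge d$ whenever $|f(u)-f(v)|\le2R+B+|d|+1$, then $k^g(v)\ge d$.
\item[(iv)] If $k$ is bounded and $0<s<1$, there are upper sets $D,D_*\subset(0,1)^2$ of probability $s$ such that
\[
E\big(k(U)1_D(U,V)\big)\le\int_{1-s}^1k^g\le E\big(k(U)1_{D_*}(U,V)\big).
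\]
\end{itemize}
\end{lemma}

\begin{proof}
The bounds in (i) follow from $S+\inf k\le S_*\le S+\sup k$. The identities follow from Fubini's theorem, applied to the area between two distribution functions.

For (ii), note that $(f^g+k^g)(v)>x+d$ if and only if $\Pr(S_*\le x+d)<v$. We have $\Pr(S\le x)<v$ for $x<f^g(v)$. If $g$ is strictly increasing, then $S$ has no atoms and $\Pr(S\le f^g(v))=v$.

In (iii), $|f^g-f|\le R$ and the integrand in \eqref{sig} vanishes unless $|x-f(u)|\le R+B+|d|$. So (ii) applies.

Part (iv) is the Expected Shortfall argument used in \cite{GHW24}. Let $D$ and $D_*$ be the sets of probability $s$ on which $S$ and $S_*$ are largest, with ties broken by $u+v$. They are upper sets. For large $N$, the integral $\int_{1-s}^1\min(f^g,N)$ is the largest integral of $\min(S,N)$ over an event of probability $s$, and it is attained on $D$. The same holds for $S_*$ and $D_*$. Subtract and let $N\to\infty$.
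\end{proof}

\section{Main results}

Let $\ell(v)=\log(v/(1-v))$, let $\pi_v(du)=c(u,v)\,du$ be the law of $(U|V=v)$, and put $Pk(v)=\int k\,d\pi_v$. We begin with the conditions on the copula.

\begin{definition}
The copula $C$ is \emph{regular} if $c$ is positive and continuously differentiable on $(0,1)^2$,
\begin{equation}\label{reg}
K:=\sup_{0<v<1}\,v(1-v)\int_0^1|\partial_2c(u,v)|\,du<\infty,
\end{equation}
and $\pi_v$ has weak limits $\pi_0$ and $\pi_1$ on $[0,1]$ as $v\to0$ and $v\to1$. A nonempty set $A\subset\{0,1\}$ is a \emph{trap} if $\pi_i(A)=1$ for all $i\in A$.
\end{definition}

By \eqref{reg}, $\pi_v$ is continuous in total variation on $(0,1)$. Hence $P$ maps the space of continuous functions on $[0,1]$ into itself. We write $p_{ij}=\pi_i(\{j\})$.

\begin{definition}
A regular copula is \emph{almost stochastically increasing} (aSI) if $p_{01}<1$, $p_{10}<1$ and, for some $K'\ge1$,
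\begin{equation}\label{asi}
\begin{aligned}
\Pr(V>v|U=u)&\le K'\Pr(V>v|U=u'),\\
\Pr(V\le v|U=u')&\le K'\Pr(V\le v|U=u)
\end{aligned}
\end{equation}
for all $v$ and all $u,u'$ with $0\le\ell(u')-\ell(u)\le1$.
\end{definition}

A regular copula for which $V$ is stochastically increasing in $U$ is aSI. Indeed, we can take $K'=1$, and positive quadrant dependence (PQD) gives $p_{01}=p_{10}=0$.

We call a risk $X$, or its quantile function, \emph{tame} if $E\exp(|X|^\alpha)<\infty$ for some $\alpha>0$. Tame risks have all moments, and their sums are tame. We can now state the main result.

\begin{theorem}\label{main}
Let $C$ be regular. Let $X$ and $Y$ be tame risks whose gap $k$ has finite limits $d_0=k(0+)$ and $d_1=k(1-)$. Define
\begin{equation}\label{index}
\Delta=\min\Big\{E(Y)-E(X),\ \min_{A\text{ trap}}\ \max_{i\in A}d_i\Big\},
\end{equation}
where $\min\emptyset=\infty$.
\begin{itemize}
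\item[(i)] If $\Delta>0$, then $X\preceq^C_{ST}Y$, with tame noises of mean zero.
\item[(ii)] If $\Delta<0$ and $C$ is aSI, then $X\preceq^C_{ST}Y$ does not hold.
\end{itemize}
\end{theorem}

The theorem applies to all bounded risks. For them, $d_0$ and $d_1$ are the differences of the essential infima and of the essential suprema. For aSI copulas, it says that
\[
\sup\{a\in\mathbb R:X+a\preceq^C_{ST}Y\}=\Delta .
\]

To prove (i), we first make the gap positive near $0$ and $1$. We then send the two tails far away, average the gap in the remaining part, and use the tails to cover what is left of its negative part.

The first lemma says that a very dispersed noise replaces $k$ by $Pk$. At a fixed level, this is the familiar formula for the sensitivity of a quantile \cite{GLS00}. We need it uniformly in the tails. For a tame $f$, we denote by $m$ a positive even integer such that $\Pr(|f(U)|>y)=O(\exp(-y^{1/m}))$.

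\begin{lemma}\label{flat}
Let $C$ be regular, and let $(f,f+k)$ be a pair with $f$ tame and $k$ bounded. Let $g_n=\gamma_n\circ\ell$ be strictly increasing and let $t_n=\ell(v_n)$. Suppose that, for some fixed $\delta,K_1>0$, the function $\gamma_n$ is of class $C^2$ and satisfies $|\gamma_n''|\le K_1\gamma_n'$ on $[t_n-\delta,t_n+\delta]$. If $\gamma_n'(t_n)/(1+|t_n|)^m\to\infty$, then
\[
k^{g_n}(v_n)-Pk(v_n)\to0 .
\]
\end{lemma}

\begin{proof}
With $t=\ell(v)$, the density of $\ell(V)$ is $\lambda(t)=v(1-v)$, and that of $(U,\ell(V))$ is $a(u,t)=c(u,v)\lambda(t)$. Since $|\lambda'|\le\lambda$, \eqref{reg} gives $\int|\partial_2a(u,t)|\,du\le(K+1)\lambda(t)$. So, with $\lambda_n=\lambda(t_n)$ and for any $\delta_n\to0$,
\begin{equation}\label{osc}
\int_0^1\sup_{|t-t_n|\le\delta_n}|a(u,t)-a(u,t_n)|\,du=o(\lambda_n).
\end{equation}

Write $\Gamma_n=\gamma_n'(t_n)=r_n^{2m}(1+|t_n|)^m$, so that $r_n\to\infty$. Put $R_n=r_n^m(1+|t_n|)^m$ and $\Omega_n=\{u:|f(u)|>R_n\}$. Then $R_n\to\infty$ and $R_n=o(\Gamma_n)$. As $\lambda_n\ge e^{-|t_n|}/4$, the length of $\Omega_n$ satisfies
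\[
|\Omega_n|=O\big(e^{-r_n(1+|t_n|)}\big)=o(\lambda_n/\Gamma_n).
\]
Averaging over $t\in[t_n,t_n+1/\Gamma_n]$ and using \eqref{osc}, we get $\int_{\Omega_n}a(u,t_n)\,du\le\Gamma_n|\Omega_n|+o(\lambda_n)$. Hence $\pi_{v_n}(\Omega_n)\to0$.

Let $z_n=g_n(v_n)$ and $J_n=[z_n-4R_n,z_n+4R_n]$. Uniformly on $J_n$, we have $\gamma_n^{-1}=t_n+o(1)$ and $(\gamma_n^{-1})'=(1+o(1))/\Gamma_n$. By \eqref{osc}, the vector $(U,g_n(V))$ has a density $w_n$ on $(0,1)\times J_n$ with
\begin{equation}\label{wn}
\int_0^1\sup_{z\in J_n}\Big|\frac{\Gamma_n}{\lambda_n}w_n(u,z)-c(u,v_n)\Big|\,du\to0 .
\end{equation}
In particular, $g_n(V)$ falls in each of $[z_n-R_n,z_n]$ and $[z_n,z_n+R_n]$ with probability $(1+o(1))R_n\lambda_n/\Gamma_n$. This eventually exceeds $|\Omega_n|$, so $x_n=f^{g_n}(v_n)$ is within $2R_n$ of $z_n$.

Now evaluate \eqref{sig} at $x_n$. The set $\Omega_n$ contributes at most $|\Omega_n|$ in absolute value, and the other values of $u$ only involve arguments in $J_n$. By \eqref{wn},
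\[
\frac{\Gamma_n}{\lambda_n}\sigma_d(x_n)=\int_{\Omega_n^c}(k-d)\,d\pi_{v_n}+o(1)=Pk(v_n)-d+o(1),
\]
uniformly for bounded $d$. The result follows from Lemma \ref{basic}(ii).
\end{proof}

We also need a Doeblin-type estimate.

\begin{lemma}\label{doeblin}
Let $C$ be regular, let $I\subset(0,1)$ be an interval and let $B,\eta>0$. There is $\beta>0$ such that
\[
\int_0^1\Big|\int_Ij(u)c(u,v)\,du\Big|\,dv\le\int_I|j|-\beta
\]
whenever $|j|\le B$, $\int_Ij=0$ and $\int_I|j|\ge\eta$. Consequently, $P^n\kappa(v)\to\int\kappa$ for every bounded measurable $\kappa$ and every $v\in(0,1)$.
\end{lemma}

\begin{proof}
Take a compact $I'\subset I$ with $B|I\setminus I'|\le\eta/4$, and let $c\ge c_0>0$ on $I'\times[1/4,3/4]$. For $v\in[1/4,3/4]$, both integrals $\int_Ij^{\pm}(u)c(u,v)\,du$ are at least $c_0\eta/4$. This gives the inequality with $\beta=c_0\eta/4$. Taking $I=(0,1)$, we see that $P^n\kappa\to\int\kappa$ in $L^1$. These functions are uniformly bounded and $\pi_v$ has a density, so one more application of $P$ gives pointwise convergence.
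\end{proof}

The next result deals with the two ends.

\begin{proposition}\label{ends}
Let $C$ be regular, $f$ tame and $k$ bounded, and put $e_i=\liminf_{u\to i}k(u)$. Suppose that $\int k>0$ and that $\max_{i\in A}e_i>0$ for every trap $A$. Then finitely many tame noises lead to a gap $\tilde k$ with $\liminf_{v\to i}P\tilde k(v)>0$ for $i=0,1$.
\end{proposition}

\begin{proof}
\emph{Case 1: $\{0,1\}$ is not a trap.} There is at most one trap, and it is a singleton. As $k$ has countably many discontinuities, there is a continuous $\kappa$ on $[0,1]$ such that $\kappa\le k$, $\int\kappa>0$, and $\kappa(j)>0$ if $\{j\}$ is a trap. By Lemma \ref{doeblin} and bounded convergence, the numbers $x_n(i)=P^n\kappa(i)$ satisfy
\begin{equation}\label{rec}
x_{n+1}(i)=p_{i0}x_n(0)+p_{i1}x_n(1)+(1-p_{i0}-p_{i1})\int\kappa+o(1).
\end{equation}
If there is no trap, the powers of the matrix $(p_{ij})$ tend to zero, and $x_n(i)\to\int\kappa$. If $\{j\}$ is a trap, then $x_n(j)=\kappa(j)$. For the other end $i$ we have $p_{ii}<1$, so $x_n(i)$ tends to a convex combination of $\kappa(j)$ and $\int\kappa$. In both situations we can fix $n$ such that $P^{n+1}\kappa$ is positive at $0$ and at $1$.

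By Lemma \ref{flat}, the tame noises $g=L(\ell+\ell^{m+1})$ satisfy $\|k^g-Pk\|_\infty\to0$ as $L\to\infty$. Adding $n$ such noises, with $m$ and $L$ chosen anew each time, we get $\tilde k\ge P^n\kappa-\eps$ for any given $\eps>0$. Then $P\tilde k\ge P^{n+1}\kappa-\eps$, which is enough.

\emph{Case 2: $\{0,1\}$ is a trap.} Now $\liminf_{v\to i}Pk(v)\ge p_{i0}e_0+p_{i1}e_1$, so it suffices to make $e_0$ and $e_1$ positive. One of them is positive, and by reflection we may assume $e_0>0\ge e_1$. Then $\{1\}$ is not a trap, so $p_{10}>0$.

Add $g=\gamma\circ\ell$, where $\gamma(t)=e^t$ for $t\le0$ and $\gamma(t)=1+t^{m+2}$ for $t\ge0$. By Lemma \ref{flat}, $k^g(v)-Pk(v)\to0$ as $v\to1$. So the new value of $e_1$ is at least $p_{10}e_0+p_{11}e_1$.

We claim that $e_0$ does not decrease. If $f$ is bounded below, the two essential infima do not change, because $\inf g=0$ and $c>0$. Otherwise $f^g(0+)=-\infty$. Take $d<e_0$ and $u_0$ such that $k\ge d$ on $(0,u_0]$. Since $g>0$, only the values $u\le u_0$ contribute to \eqref{sig} when $x$ is sufficiently negative. Thus $\sigma_d(x)\ge0$ for such $x$, and $k^g\ge d$ near $0$ by Lemma \ref{basic}(ii). This proves the claim. Finitely many repetitions make $e_1$ positive.
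\end{proof}

It remains to make the gap positive everywhere. Iterating $P$ need not achieve this, since the negative part of $P^nk$ may drift into a tail without disappearing. The following construction avoids that problem.

\begin{proposition}\label{cover}
Let $C$ be regular, $f$ tame and $k$ bounded. If $\int k>0$ and $\liminf_{v\to i}Pk(v)>0$ for $i=0,1$, then finitely many tame noises lead to a nonnegative gap.
\end{proposition}

\begin{proof}
Let $|k|\le B$. By Lemma \ref{basic}(i), all later gaps obey the same bound. Choose $\eps>0$ and $I=(s,1-s)$ such that $Pk\ge2\eps$ outside $I$ and $\int_IPk>0$. Put
\[
\phi(v)=\operatorname{sign}(\ell(v))\,\big(|\ell(v)|-\ell(1-s)\big)_+^{m+1}.
\]
This continuous increasing function vanishes exactly on $\bar I$ and has range $\mathbb R$.

Let $G$ and $b$ be the distribution and quantile functions of the density $h(x)=(1-|x|)_+$. The density of $(U,b(V))$ is $w(u,x)=c(u,G(x))h(x)$ for $|x|<1$, and zero elsewhere. Since $G(1-G)\ge h^2/4$, \eqref{reg} gives $\int_0^1\int_{-1}^1|\partial_2w|\le8K+2$. Therefore $\bar w(u)=\sup_xw(u,x)$ is integrable. The function
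\[
\Psi(x)=\int_{(0,1)\setminus I}w(u,x-\phi(u))\,du
\]
is positive. It is lower semicontinuous by Fatou's lemma, because each $w(u,\cdot)$ is. Let $\eta_0>0$ be its minimum on $[-2,2]$.

\emph{Step 1: an auxiliary problem on $I$.} Let $q$ and $q+j$ be the increasing rearrangements on $I$ of $f(U)+\ell(V)$ and $(f+k)(U)+\ell(V)$, restricted to the event $\{V\in I\}$. Then $|j|\le B$ and $\int_Ij=\int_IPk$. So the average $\bar j$ of $j$ on $I$ is positive.

We add a noise $g$ to this pair by rearranging on $I$ the variables $q(U)+g(V)$ and $(q+j)(U)+g(V)$, restricted to $\{U\in I\}$. Formula \eqref{sigw} and Lemma \ref{basic}(i) remain valid, with $u$ ranging over $I$. For $g=Lb$, continuity of translations in $L^1$ and dominated convergence give
\[
L\sigma_{\bar j}(Lx)\longrightarrow\int_I(j(u)-\bar j)\,w(u,x)\,du\quad\text{in }L^1(dx),\text{ as }L\to\infty .
\]
Fix $\eta>0$. By Lemma \ref{doeblin}, as long as $\int_I|j-\bar j|\ge\eta$, a large $L$ reduces this integral by a fixed amount. Hence some noises $L_1b,\dots,L_rb$ lead to a gap $j_*$ with $\int_Ij_*^-<\eta$. Since $|j_*|\le B$ and $\bar w$ is integrable, we can take $\eta$ so small that
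\begin{equation}\label{small}
\int_Ij_*^-\,\bar w<\eps\eta_0 .
\end{equation}

\emph{Step 2: separating the tails.} Return to $(f,f+k)$ and add the noises
\[
\ell+M\phi,\quad L_1b,\ \dots,\ L_rb .
\]
Call the resulting pair $(f_M,f_M+k_M)$. We claim that, as $M\to\infty$,
\begin{itemize}
\item[(a)] $f_M/M\to\phi$ pointwise;
\item[(b)] $k_M\to j_*$ almost everywhere on $I$;
\item[(c)] for each $\delta>0$, eventually $k_M\ge\eps$ on $\{|\phi|\ge\delta\}$.
\end{itemize}
The first sum divided by $M$ tends to $\phi(V)$, and the later noises are bounded and do not depend on $M$. This proves (a), at every intermediate stage as well.

The first sum tends to $-\infty$, to $f(U)+\ell(V)$ or to $+\infty$, according as $V<s$, $V\in I$ or $V>1-s$. So its quantile function tends a.e.\ to $-\infty$, $q$ and $+\infty$ on the three corresponding intervals. The same reasoning applies to $f+k$ and, inductively, after each bounded noise. The limits on $I$ are the functions of Step 1, which proves (b).

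After the first noise, (c) follows from Lemma \ref{flat} and $Pk\ge2\eps$. By (a) and monotonicity, for large $M$ the quantiles at levels with $|\phi|\ge\delta$ are at distance at least $M\delta/4$ from those at levels with $|\phi|<\delta/2$. So each bounded noise preserves (c), by Lemma \ref{basic}(iii).

\emph{Step 3: the last noise.} Add $Mb$. By \eqref{sigw},
\[
M\sigma_0(Mx)=\int_0^1\!\!\int_0^1k_M(u)\,w\Big(u,\,x-\frac{f_M(u)+\tau k_M(u)}{M}\Big)\,d\tau\,du .
\]
If $|x|>2$, the integrand vanishes unless $|f_M(u)+\tau k_M(u)|>M$. For large $M$, this forces $|\phi(u)|\ge1/2$ by (a). Hence the integral is nonnegative for all $|x|>2$, by (c).

Now let $M\to\infty$ along a sequence and let $x_M\to x$ in $[-2,2]$. The integrand is at least $-B\bar w(u)$. By Fatou's lemma, (a)--(c) and \eqref{small},
\[
\liminf M\sigma_0(Mx_M)\ge\eps\Psi(x)-\int_Ij_*^-\,\bar w>0 .
\]
By compactness, $\sigma_0\ge0$ on $\mathbb R$ for large $M$, which is the required dominance.
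\end{proof}

We turn to the converse. A noise with distant atoms can copy the whole gap into the tails, so pointwise bounds near the ends are not preserved. An averaged bound is. We say that a bounded $\chi\ge0$ is \emph{thin at $0$} if $\int_0^s\chi=o(s)$, and \emph{thin at $1$} if $\int_{1-s}^1\chi=o(s)$, as $s\to0$.

\begin{proposition}\label{thin}
Let $C$ be aSI, $A$ a trap, $k$ bounded and $d\in\mathbb R$. If $(k-d)^+$ is thin at every point of $A$, then so is $(k^g-d)^+$, for every noise $g$.
\end{proposition}

\begin{proof}
By reflection, it suffices to assume $1\in A$ and prove thinness at $1$. Let $\chi=(k-d)^+$. Since $f+\chi=\max(f,f+k-d)$ is a quantile function, $(f,f+\chi)$ is a pair, and $(k^g-d)^+\le\chi^g$. By Lemma \ref{basic}(iv), there is an upper set $D_s$ of probability $s$ such that
\[
\int_{1-s}^1(k^g-d)^+\le\int_0^1\chi\psi_s,\qquad\text{where }\psi_s(u)=\Pr((U,V)\in D_s|U=u).
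\]
We must show that the right-hand side is $o(s)$.

The sections of $D_s$ are upper intervals that grow with $u$. So \eqref{asi} gives $\psi_s(u)\le K'^2\psi_s(u')$ when $0\le\ell(u')-\ell(u)\le2$. For $n\in\mathbb Z$, let $I_n=\ell^{-1}([n,n+1))$ and let $\chi_n$ be the average of $\chi$ on $I_n$. As $|I_n|\le3|I_{n+1}|$,
\[
\int_{I_n}\chi\psi_s\le3K'^2\chi_n\int_{I_{n+1}}\psi_s .
\]
Thinness implies that $\chi_n\to0$ as $I_n$ approaches a point of $A$. Thus, given $\eps>0$, there is an interval $Q=[u_0,u_1]$ disjoint from $A$, with $u_1>0$, such that $\int_{Q^c}\chi\psi_s\le\eps s$ for all $s$. Here $u_0=0$ if $0\notin A$.

It remains to prove that $\int_Q\psi_s=o(s)$. Let $v_s=\inf\{v:(u_1,v)\in D_s\}$, with $\inf\emptyset=1$. Because $D_s$ is an upper set,
\[
\int_Q\psi_s\le\Pr(U\in Q,\,V\ge v_s),\qquad s\ge\Pr(U>u_1,\,V>v_s).
\]
The second inequality and $c>0$ show that $v_s\to1$ as $s\to0$. We have $p_{11}=1-p_{10}>0$, so the same inequality gives $1-v_s=O(s)$. Finally, $Q$ is closed and $\pi_1(Q)=0$. Hence the first inequality gives $\int_Q\psi_s=o(1-v_s)=o(s)$.
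\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The gap is bounded, and noises preserve its integral $E(Y)-E(X)$. Part (i) follows from Propositions \ref{ends} and \ref{cover}, after centering the noises.

In (ii), if $E(Y)<E(X)$, no gap obtained from $k$ can be nonnegative. Otherwise there are a trap $A$ and a number $d<0$ with $d_i<d$ for all $i\in A$. Then $(k-d)^+$ vanishes near $A$. By Proposition \ref{thin}, $(\tilde k-d)^+$ is thin at the points of $A$ for every gap $\tilde k$ obtained from $k$. This rules out $\tilde k\ge0$.
\end{proof}

For the increasing convex and concave orders considered in \cite{NZ25}, and for PQD copulas, only one end matters.

\begin{proposition}
Let $C$ be regular and PQD, and let $X,Y$ be as in Theorem \ref{main}. Put $\Delta_i=\min\{E(Y)-E(X),d_i\}$ if $\{i\}$ is a trap, and $\Delta_i=E(Y)-E(X)$ otherwise. Then $\Delta_1>0$ implies $X\preceq^C_{ICX}Y$. If $C$ is aSI, then $X\preceq^C_{ICX}Y$ implies $\Delta_1\ge0$. The same statements hold for ICV and $\Delta_0$.
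\end{proposition}

\begin{proof}
By reflection we only consider ICX. If $\{1\}$ is a trap and $d_1<d<0$, Proposition \ref{thin} gives $\int_{1-s}^1\tilde k\le ds+o(s)$ for every later gap $\tilde k$. Together with the invariance of $\int k$, this proves necessity.

Let $\Delta_1>0$. As $p_{10}=0$, the recursion \eqref{rec} for $i=1$ does not involve $x_n(0)$. So, as in Case 1 of Proposition \ref{ends}, we may assume $\liminf_{v\to1}Pk(v)>0$. Take $\delta\in(0,1/2)$ with $\delta^2\|k\|_\infty<\int k$. Repeat the proof of Proposition \ref{cover} with $I=(0,1-s)$, with $\phi^+$ in place of $\phi$, and with $[\delta-1,2]$ in place of $[-2,2]$. The function $\Psi$ is still positive on this interval, and we obtain $\sigma_0\ge0$ on $[M(\delta-1),\infty)$.

The final sum divided by $M$ converges in law to $\phi^+(U)+b(V)\ge b(V)$, and $b(\delta^2)>\delta-1$. So the final gap $\tilde k$ is nonnegative on $[\delta^2,1)$ for large $M$. For $p<\delta^2$, we have $\int_p^1\tilde k\ge\int k-\delta^2\|k\|_\infty>0$.
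\end{proof}

When the density extends continuously to the boundary, the tail conditions on the risks can be removed and the noises can be counted. Neither regularity nor aSI is assumed in the following theorem.

\begin{theorem}\label{cont}
Suppose that $c$ is continuous on $[0,1]^2$. Let $X$ and $Y$ be integrable, with gap $k$ and $E(X)<E(Y)$.
\begin{itemize}
\item[(i)] $X\preceq^C_{ST}Y$ holds with at most
\begin{equation}\label{count}
N_C\Big(1+\log\frac{\|k\|_1}{E(Y)-E(X)}\Big)
\end{equation}
noises, not necessarily integrable, where $N_C$ depends only on $C$.
\item[(ii)] If $c$ is of class $C^\infty$ on $[0,1]^2$ and $X,Y$ have finite moment generating functions near zero, then $X\preceq^C_{LR}Y$, with the same bound and with noises of mean zero.
\end{itemize}
For the product copula, one noise suffices in both parts.
\end{theorem}

\begin{proof}
The operator $P$ is compact on $L^2$, so its norm $r\le1$ on the functions of mean zero is attained. If $r=1$, then $j(U)=Pj(V)$ a.s.\ for some nonconstant $j$. For a nontrivial set $H=\{j>y\}$, the continuous function $P1_H$ would then take only the values $0$ and $1$, while having integral in $(0,1)$. Hence $r<1$. Since $\|Pj\|_\infty\le\|c\|_\infty\|j\|_1$, for $n\ge3$ we get
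\[
\Big\|P^nk-\int k\Big\|_\infty\le2\|c\|_\infty^2\,r^{n-2}\|k\|_1 .
\]
So $\min P^nk>0$ for some $n$ bounded by \eqref{count}. For the product copula we can take $n=1$.

(i) As $P$ is a contraction for the supremum norm, it suffices to find, for any pair, a noise that makes $\|k^g-Pk\|_\infty$ arbitrarily small. We use a geometric series of convolutions, an idea from \cite{PST20}. Let $\mu$ be the law of $f(u)+\tau k(u)$ under the probability on $(0,1)^2$ proportional to $(1+|k(u)|)\,d\tau\,du$. For $0<\delta<1$, let the noise have distribution function $G$ and density
\[
h=\delta\sum_{i\ge0}(1-\delta)^i\,\mu^{*i}*h_0,\qquad h_0(x)=\frac\delta2e^{-\delta|x|}.
\]
Then $h\le\delta$, $\mu*h\le h/(1-\delta)$ and $e^{-\delta|y|}\le h(x-y)/h(x)\le e^{\delta|y|}$. Using $|z|=z+2z^-$, we get
\[
\sup_x\int\Big|\frac{h(x-y)}{h(x)}-1\Big|\,\mu(dy)\le\frac{\delta}{1-\delta}+2\int\big(1-e^{-\delta|y|}\big)\,\mu(dy),
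\]
which tends to $0$ with $\delta$.

Insert $w(u,z)=c(u,G(z))h(z)$ in \eqref{sigw}. The shift $\tau d$ changes $h$ by a factor between $e^{-\delta|d|}$ and $e^{\delta|d|}$. Also, $G$ is $\delta$-Lipschitz and $c$ is bounded and uniformly continuous. It follows that
\[
\sigma_d(x)/h(x)=Pk(G(x))-d+o(1)
\]
as $\delta\to0$, uniformly in $x$ and for bounded $d$. Moreover, $|\Pr(S\le x)-G(x)|\le\Pr(|f(U)|>R)+\delta R$ for every $R>0$. Hence $G(f^g(v))\to v$ uniformly. Since $Pk$ is continuous on $[0,1]$, Lemma \ref{basic}(ii) gives $\|k^g-Pk\|_\infty\to0$.

(ii) Let $\xi$ be smooth and positive on $[0,1]$, and let $\varphi_t$ be the flow on $[0,1]$ of $v'=\xi(v)v(1-v)$. Take the noise with distribution function $G(x)=\varphi_{\eps x}(1/2)$. It has exponential tails, and $G(x-y)=\varphi_{-\eps y}(G(x))$. Therefore $\Pr(S\le x)=H_\eps(G(x))$, where
\[
H_\eps(v)=\int_0^1\partial_1C\big(u,\varphi_{-\eps f(u)}(v)\big)\,du .
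\]
Similarly, $\Pr(S_*\le x+d)=H^*_{\eps,d}(G(x))$, with $f+k-d$ in place of $f$.

By Gronwall's inequality, the partial derivatives of $\varphi_t(v)$ up to order four are $O(e^{K_2|t|})$ for some $K_2$. So, for small $\eps$, the exponential moments allow differentiation under the integral sign. In the norm of $C^2[0,1]$, and uniformly for bounded $d$, we obtain $H_\eps(v)=v+O(\eps)$ and
\begin{equation}\label{exp}
H_\eps(v)-H^*_{\eps,d}(v)=\eps\,\xi(v)v(1-v)\,(Pk(v)-d)+O(\eps^2).
\end{equation}
The remainder vanishes at $0$ and $1$, so it is $O(\eps^2v(1-v))$. As in (i), we conclude that $\|k^g-Pk\|_\infty\to0$ as $\eps\to0$.

Hence $n-1$ noises with $\xi=1$ lead to a pair that has exponential moments and satisfies $\min Pk>0$. For the last noise take $\xi=1/Pk$, which is smooth. Then \eqref{exp} gives $H^*_{\eps,0}-H_\eps=-\eps v(1-v)+O(\eps^2)$ in $C^2[0,1]$, and so
\[
\big((H^*_{\eps,0})'/H_\eps'\big)'=2\eps+O(\eps^2)>0
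\]
for small $\eps$. The likelihood ratio of $S_*$ to $S$ is $(H^*_{\eps,0})'/H_\eps'$ evaluated at $G(x)$. It is therefore increasing.
\end{proof}

\section{Examples}

Table \ref{tab} summarizes the examples of this section. To check the assumptions, note that the condition
\begin{equation}\label{loglip}
\sup_{u,v}\big[u(1-u)|\partial_1\log c|+v(1-v)|\partial_2\log c|\big]<\infty
\end{equation}
implies both \eqref{reg} and \eqref{asi}.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Copula & $\sup\{a:X+a\preceq^C_{ST}Y\}$\\
\hline
Frank, Farlie--Gumbel--Morgenstern & $d_*$\\
Gaussian with $-1<\rho\le0$ & $d_*$\\
Student with $-1<\rho<1$ & $\min\{d_*,\max(d_0,d_1)\}$\\
Clayton with $\theta>0$ & $\min\{d_*,d_0\}$\\
Gaussian with $0<\rho<1$, Gumbel with $\theta>1$ & $\min\{d_*,d_0,d_1\}$\\
\hline
\end{tabular}
\caption{Results for bounded risks, where $d_*=E(Y)-E(X)$.}\label{tab}
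\end{table}

We start with the Gaussian family, where the answer changes abruptly at independence.

\begin{example}
Let $N$ be the standard normal quantile function, $x=N(u)$ and $y=N(v)$. For the Gaussian copula,
\[
v(1-v)\,\partial_2\log c=v(1-v)N'(v)\,\frac{\rho(x-\rho y)}{1-\rho^2}.
\]
The factor $v(1-v)N'(v)$ is bounded, and $N(U)-\rho N(V)$ is normal and independent of $V$. So \eqref{reg} holds.

If $\rho>0$, then $p_{00}=p_{11}=1$ and $V$ is stochastically increasing in $U$. Hence $C$ is aSI and $\Delta=\min\{d_*,d_0,d_1\}$. For instance, a gamble that pays $100$ with probability $0.99$ and $-1$ otherwise cannot be made to dominate $0$, however small $\rho>0$ is.

If $\rho<0$, then $p_{01}=p_{10}=1$. The copula is regular but not aSI, and its only trap is $\{0,1\}$. We show that $d_*>0$ suffices for bounded risks. Choose $v_0\in(0,1)$ with $Pk(v_0)>0$, put $\omega=(1+(N-N(v_0))^2)^{1/2}$, and add the noise $g=L(2N-\omega)$. By Lemma \ref{flat}, there are $\eps>0$ and a neighborhood $J$ of $v_0$ such that $k^g\ge\eps$ on $J$ for all large $L$. Also, $|f^g-g|\le\|f\|_\infty$.

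Next add $2LN/|\rho|$. The two sums take the form $q(U)+W$ and $(q+k^g)(U)+W$, where $W$ is a nondegenerate normal variable independent of $U$ and
\[
q=f^g-2LN=-L\omega+O(1).
\]
For large $L$, the essential supremum of $q$ is approached in $J$. So that of $q+k^g$ exceeds it by at least $\eps$. Adding to $W$ an independent variable with finite essential supremum $z$ shifts its $v$-quantile by $z+o(1)$ as $v\to1$, because $N(1-s/p)-N(1-s)\to0$ as $s\to0$ for each $p>0$. Thus the new gap has a positive limit at $1$, and Propositions \ref{ends} and \ref{cover} apply.

This also shows that the aSI condition cannot be dropped from Theorem \ref{main}(ii). \hfill$\square$
\end{example}

In the next example the relation $\preceq^C_{ST}$ is not transitive.

\begin{example}
For the Student copula with $\nu$ degrees of freedom, let $x$ and $y$ be the Student quantiles of $u$ and $v$. The density is proportional to
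\[
\big[(\nu+x^2)(\nu+y^2)\big]^{(\nu+1)/2}\Big(\nu+\frac{x^2-2\rho xy+y^2}{1-\rho^2}\Big)^{-(\nu+2)/2}.
\]
We have $\partial_x\log c=O((\nu+x^2)^{-1/2})$ and $u(1-u)\,dx/du=O((\nu+x^2)^{1/2})$. By symmetry, \eqref{loglip} holds. Given $y$, the variable $(x-\rho y)/\sqrt{\nu+y^2}$ has a fixed scaled Student law. Therefore $\pi_0$ and $\pi_1$ are carried by $\{0,1\}$ and charge both points. So $C$ is aSI, its only trap is $\{0,1\}$, and $\Delta=\min\{d_*,\max(d_0,d_1)\}$.

Let $X_1,X_2,X_3$ have supports $[2,8]$, $[0,9]$, $[1,7]$ and means $4,5,6$. Then $X_1\preceq^C_{ST}X_2$ and $X_2\preceq^C_{ST}X_3$, but $X_1\preceq^C_{ST}X_3$ fails. \hfill$\square$
\end{example}

\begin{example}
The Clayton density with $\theta>0$ is
\[
c(u,v)=(1+\theta)(uv)^{-1-\theta}(u^{-\theta}+v^{-\theta}-1)^{-2-1/\theta}.
\]
Here $u\,\partial_1\log c$ is bounded, so \eqref{loglip} holds by symmetry. The distribution function of $\pi_v$ is $(C(u,v)/v)^{1+\theta}$. It tends to $1$ as $v\to0$ and to $u^{1+\theta}$ as $v\to1$. Hence $C$ is aSI and its only trap is $\{0\}$.

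For the Gumbel copula with $\theta>1$, put $x=-\log u$, $y=-\log v$ and $z=(x^\theta+y^\theta)^{1/\theta}$. Then
\[
c(u,v)=e^{x+y-z}(xy)^{\theta-1}z^{1-2\theta}(z+\theta-1).
\]
Since $\partial_x\log c=O(1+1/x)$ and $1-u\le\min(1,x)$, \eqref{loglip} holds. The distribution function of $\pi_v$ is $e^{y-z}(y/z)^{\theta-1}$. It tends to $1$ as $v\to0$ and to $0$ as $v\to1$. So $C$ is aSI, and both $\{0\}$ and $\{1\}$ are traps. \hfill$\square$
\end{example}

The Frank and Farlie--Gumbel--Morgenstern densities are smooth on $[0,1]^2$, so both parts of Theorem \ref{cont} apply to them. The last example shows that the logarithm in \eqref{count} cannot be improved in general. In particular, it is necessary to allow more than one noise.

\begin{example}
Let $C(u,v)=uv+\theta uv(1-u)(1-v)$ with $0<\theta\le1$. Then
\[
\Pr(V>v|U=u)=(1-v)(1+\theta v(2u-1)),
\]
and the log-odds of this probability have derivative at least $\theta$ in $u$. Let $D$ be an upper set of probability $1-p$ and put $\psi(u)=\Pr((U,V)\in D|U=u)$. Then $\psi$ is increasing and
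\[
\psi(u')-\psi(u)\ge(1-e^{-\theta/3})\,\psi(u')(1-\psi(u))\quad\text{for }u<\tfrac13,\ u'>\tfrac23 .
\]
Also, $\int_{2/3}^1\psi\ge(1-p)/3$ and $\int_0^{1/3}(1-\psi)\ge p/3$. With $\alpha=2(1-e^{-\theta/3})/27$, it follows that
\[
\int_0^1(2u-1)\psi(u)\,du=2\iint_{u<u'}(u'-u)(\psi(u')-\psi(u))\,du\,du'\ge\alpha p(1-p).
\]

Suppose that a bounded gap satisfies $\int k=0$ and $\int_p^1k\ge\delta p(1-p)$ for all $p$, where $\delta>0$. Lemma \ref{basic}(iv) and integration by parts give, for every noise,
\[
\int_p^1k^g\ge\int_0^1k\psi\ge\delta\int_0^1(2u-1)\psi(u)\,du\ge\alpha\delta p(1-p).
\]
Starting from $k(u)=2u-1$, the gap $\tilde k$ after any $n$ noises therefore satisfies $-\int_0^p\tilde k\ge\alpha^np(1-p)$.

Now take $X=0$ and $Y$ uniform on $[\eps-1,\eps+1]$, with $0<\eps<1$. Dominance after $n$ noises means $\tilde k\ge-\eps$, which forces $\alpha^n\le\eps$. Together with \eqref{count}, this shows that the least number of noises has exact order $\log(1/\eps)$ as $\eps\to0$. \hfill$\square$
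\end{example}

\section{Conclusions}

For bounded risks and regular aSI copulas, the sign of the index \eqref{index} decides whether dependent noise can produce stochastic dominance, except when the index is zero. The copula enters only through its traps, and the risks only through their means and extreme values. For densities that are continuous on the closed square, a larger mean suffices for all integrable risks. Smoothness and exponential moments then give the likelihood ratio order, and hence the hazard rate order. These are the orders proposed in \cite{NZ25}, although here they compare two risks exposed to suitably chosen noises, rather than $X$ with $X+Z$ for a given $Z$.

Several questions remain open. We have not treated the case $\Delta=0$ or copulas with a singular part. For copulas with traps, we do not know the criterion when the gap is unbounded, and our proof gives no explicit bound on the number of noises. It would also be useful to know what changes if all the noises must be symmetric.

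\begin{thebibliography}{99}

\bibitem{CMR11} U. Cherubini, S. Mulinacci and S. Romagnoli (2011). A copula-based model of speculative price dynamics in discrete time. \emph{Journal of Multivariate Analysis} 102, 1047--1063.

\bibitem{GLS00} C. Gouri\'eroux, J.-P. Laurent and O. Scaillet (2000). Sensitivity analysis of Values at Risk. \emph{Journal of Empirical Finance} 7, 225--245.

\bibitem{GHW24} Y. Guan, M. Huang and R. Wang (2024). A new characterization of second-order stochastic dominance. arXiv:2402.13355.

\bibitem{MPST24} X. Mu, L. Pomatto, P. Strack and O. Tamuz (2024). Monotone additive statistics. \emph{Econometrica} 92, 995--1031.

\bibitem{MPST24b} X. Mu, L. Pomatto, P. Strack and O. Tamuz (2024). Background risk and small-stakes risk aversion. \emph{American Economic Review: Insights} 6, 262--276.

\bibitem{NS22} J. Navarro and J. M. Sarabia (2022). Copula representations for the sum of dependent risks: models and comparisons. \emph{Probability in the Engineering and Informational Sciences} 36, 320--340.

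\bibitem{NZ25} J. Navarro and J. M. Zapata (2025). Stochastic dominance of sums of risks under dependence conditions. arXiv:2503.05348.

\bibitem{PST20} L. Pomatto, P. Strack and O. Tamuz (2020). Stochastic dominance under independent noise. \emph{Journal of Political Economy} 128, 1877--1900.

\bibitem{SS07} M. Shaked and J. G. Shanthikumar (2007). \emph{Stochastic Orders}. Springer, New York.

\bibitem{T18} C. Tarsney (2018). Exceeding expectations: stochastic dominance as a general decision theory. arXiv:1807.10895.

\end{thebibliography}

\end{document}
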